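\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper, total={16cm, 22cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{conjecture}{Conjecture}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Rig}{Rig}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\size}{size}
\newcommand{\cLS}{\overline{\LS}}
\newcommand{\bRig}{\underline{\Rig}}
\newcommand{\bsize}{\underline{\size}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}

\title{Linear circuits of any depth and the closure of\\ low-rank plus sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA and matrix rigidity both concern sums of a low-rank matrix and a sparse matrix. The set of such sums is not closed (Kumar et al., 2014; Tanner, Thompson and Vary, 2019). We show that its closure contains every matrix that can be applied quickly. If an $n\times n$ matrix has a linear circuit with $m$ gates, of any depth and over any field, then for every $r$ it is a limit of matrices of rank at most $r$ plus matrices with at most $3^{m/r}$ nonzeros per row. This removes the depth restriction from Valiant's theorem (1977), with border rigidity in place of rigidity, and raises the circuit lower bound that the criterion yields from $\Omega(n\log\log n)$ to $\Omega(n\log n)$. The closest earlier result (OpenAI, 2026) decomposes several repetitions of a system, whereas ours decomposes the matrix itself. For Kronecker products we also remove the limit: an $N\times N$ product of $k$ matrices of equal order with linear-size circuits has ordinary rigidity $\bigO(N^{1+1/k})$ at every linear rank.
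\end{abstract}

\section{Introduction}

Writing a matrix as a low-rank matrix plus a sparse matrix is the aim of Robust PCA \cite{CLMW,CSPW}, and ruling out such a decomposition is the aim of the theory of matrix rigidity \cite{Valiant}. Tanner, Thompson and Vary \cite{TTV} showed that Robust PCA can have no solution, because two constituents can grow without bound while their sum converges. This raises the question of which matrices can be reached in this way. We show that diverging constituents can simulate an arbitrary linear computation, however sequential it is; see Theorem \ref{thm:main}. The effect that makes Robust PCA ill-posed thereby connects rigidity to general linear circuits.

\subsection{Prior work}

For a field $\F$ let
\begin{equation*}
\LS_{p,n}(r,s)=\{L+S\in\F^{p\times n}:\ \rank(L)\le r,\ \|S\|_0\le s\},
\end{equation*}
where $\|S\|_0$ counts nonzero entries. We drop the subscripts when the size is clear. Over $\mathbb R$ and $\mathbb C$ we write $\cLS(r,s)$ for the Euclidean closure. Over any other field we pass to the algebraic closure of $\F$ and take the Zariski closure. The \emph{rigidity} and the \emph{border rigidity} of $M$ are
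\begin{equation*}
\Rig(M,r)=\min\{s: M\in\LS(r,s)\},\qquad \bRig(M,r)=\min\{s: M\in\cLS(r,s)\}.
\end{equation*}
They differ in the examples of \cite{KLPS} and in the infinite families of \cite{TTV}. An incoherence constraint restores closedness \cite{TV}. A lower bound obtained from polynomials vanishing on $\LS(r,s)$, as in \cite{GHIL,KLPS}, is automatically a bound on border rigidity.

A \emph{linear circuit} has inputs $x_1,\dots,x_n$ and gates $z_1,\dots,z_m$. Each gate is a linear combination, with arbitrary coefficients, of two values that are inputs or earlier gates. Each output is a scalar multiple of an input or a gate. Let $\size(M)$ be the least number of gates needed to compute $x\mapsto Mx$.

Valiant \cite{Valiant} proved that if $\Rig(M,\delta n)\ge n^{1+\gamma}$ for fixed $\delta,\gamma>0$, then circuits for $M$ \emph{of depth $\bigO(\log n)$} have $\Omega(n\log\log n)$ gates; see \cite[Theorem 1.5.1]{GHIL} for this form. He also treated series-parallel circuits. His proof deletes a few wires so that only short paths remain, and the graphs of Schnitger \cite{Schnitger} show that this is impossible in general. For unrestricted depth, Golovnev, Kulikov and Williams \cite[Theorem 1.2]{GKW} showed that a matrix with $m$ gates over $\F_2$ has rank at most $m/4$ after $16$ changes per row. That statement is informative only for $m<4n$.

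The closest work is a preprint of OpenAI \cite{OpenAI}, which we cite through the accounts in \cite{Tomar,Ye}. It proves an $\Omega(n\sqrt{\log n})$ lower bound for Fourier transforms in unrestricted depth. Its Lemma 3.3 shows that a system with few states, \emph{repeated over several time steps}, is low-rank plus sparse, and the argument works with the Zariski closure; see \cite[Sections 1.4 and 5]{Tomar}. The use of the closure against deep circuits therefore appears there first. A decomposition of a repeated matrix, however, does not say that $M$ itself is non-rigid, and a lower bound obtained from it needs an estimate that survives the repetition.

\subsection{Main contribution}

We show that for circuits no repetition is needed.

\begin{theorem}[Small circuits lie in the closure]\label{thm:main}
Let $M\in\F^{p\times n}$ have a linear circuit with $m\ge1$ gates, of any depth. Let $r\ge1$ be an integer and $h=\lceil m/r\rceil-1$. There are matrices $L(\epsilon)$ and $S(\epsilon)$ over $\F(\epsilon)$, with poles of order at most $h$ at $\epsilon=0$, such that
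\begin{enumerate}
\item $\rank L(\epsilon)\le r$;
\item each row of $S(\epsilon)$ has at most $3^h$ nonzero entries;
\item $L(\epsilon)+S(\epsilon)$ is regular at $\epsilon=0$ and equals $M$ there.
\end{enumerate}
In particular $M\in\cLS_{p,n}(r,\,3^h p)$.
\end{theorem}

The proof is in Section \ref{sec:main}. It follows that a square matrix with $\bigO(n)$ gates has border rigidity $\bigO(n)$ at every linear rank, and one with $o(n\log n)$ gates has border rigidity $n^{1+o(1)}$. Over $\mathbb R$, the Robust PCA objective $\|X-M\|_F$ on $\LS(r,3^hp)$ has infimum zero, and the value $\bigO(\epsilon)$ is reached with constituents of norm $\bigO(\epsilon^{-h})$. The constants in these last two estimates depend on the circuit.

The bound on the order of the poles also gives exact decompositions.

\begin{theorem}[Exact decomposition of Kronecker products]\label{thm:exact}
Fix $k\ge2$ and $c,\delta>0$. If $M_1,\dots,M_k\in\F^{n\times n}$ have $\size(M_i)\le cn$, and $N=n^k$, then over $\F$ itself
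\begin{equation*}
\Rig(M_1\otimes\dots\otimes M_k,\ \delta N)=\bigO(N^{1+1/k}),
\end{equation*}
with a constant depending only on $k$, $c$ and $\delta$.
\end{theorem}

This is proved in Section \ref{sec:kron}. Alman \cite{Alman} and Kivva \cite{Kivva} showed that Kronecker products of many small matrices are not rigid. Here the number of factors is fixed and their order grows. We do not know whether the closure can be omitted from Theorem \ref{thm:main} itself; see Section \ref{sec:open}.

\subsubsection{Simple example of diverging constituents that invert a matrix}\label{sec:example}

Let $A$ be a sparse invertible $b\times b$ matrix. Multiplying out the blocks verifies
\begin{equation*}
\begin{pmatrix}A^{-1}&-\epsilon A^{-2}&\epsilon^2A^{-3}\\0&A^{-1}&-\epsilon A^{-2}\\0&0&A^{-1}\end{pmatrix}
=\underbrace{\begin{pmatrix}I\\-A/\epsilon\\A^2/\epsilon^2\end{pmatrix}
\begin{pmatrix}A^{-1}&-\epsilon A^{-2}&\epsilon^2A^{-3}\end{pmatrix}}_{L(\epsilon)}
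+\underbrace{\begin{pmatrix}0&0&0\\I/\epsilon&0&0\\-A/\epsilon^2&I/\epsilon&0\end{pmatrix}}_{S(\epsilon)}.
\end{equation*}
The sum tends to $M=I_3\otimes A^{-1}$, whose diagonal blocks are typically dense. The first term has rank $b$ and the second is sparse. Any matrix that agrees with $M$ off the support of $S(\epsilon)$ is block triangular of rank $3b$. The corresponding rank $b$ completion problem therefore has infimum zero and no solution.

In this example the saving in rank comes from repetition. In Theorem \ref{thm:main} the repeated blocks are replaced by consecutive pieces of one computation, which differ from one another and may be joined by any number of wires.

\subsection{Connection with circuit lower bounds}

Theorem \ref{thm:main} gives Valiant's criterion without a condition on depth.

\begin{corollary}\label{cor:lower}
Let $M\in\F^{n\times n}$ and let $r\ge1$ be an integer with $\bRig(M,r)>0$. Then
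\begin{equation}\label{eq:lower}
\size(M)\ \ge\ r\log_3\frac{\bRig(M,r)}{n}.
\end{equation}
For fixed $\delta,\gamma>0$, it follows that $\bRig(M,\delta n)\ge n^{1+\gamma}$ implies $\size(M)=\Omega(n\log n)$, and that $\bRig(M,\delta n)=\omega(n)$ implies $\size(M)=\omega(n)$.
\end{corollary}
\begin{proof}
If $\size(M)=0$ then $\|M\|_0\le n$. Otherwise apply Theorem \ref{thm:main} with $m=\size(M)$ and use $h\le m/r$.
\end{proof}

There is a converse for lower bounds that are stable under limits and low-rank changes. Let $\bsize(M,r)$ be the least $m$ for which $M$ lies in the closure of $\{L+X:\rank(L)\le r,\ \size(X)\le m\}$.

\begin{corollary}\label{cor:converse}
For $M\in\F^{n\times n}$ and every integer $r\ge1$,
\begin{equation*}
\bsize(M,r)\le\bRig(M,r)\qquad\text{and}\qquad \bRig(M,2r)\le n\,3^{\bsize(M,r)/r}.
\end{equation*}
Hence a sequence of matrices has $\bsize(M,\delta n)=\omega(n)$ for some $\delta>0$ if and only if it has $\bRig(M,\delta n)=\omega(n)$ for some $\delta>0$.
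\end{corollary}
\begin{proof}
The first inequality holds because $\size(S)\le\|S\|_0$. For the second, let $\rank(L)\le r$ and $\size(X)\le m$. Then $X\in\cLS(r,3^{m/r}n)$ by Theorem \ref{thm:main}. Translation by $L$ is continuous, so $L+X\in\cLS(2r,3^{m/r}n)$. This set is closed, so it contains the closure of all such sums.
\end{proof}

The bound \eqref{eq:lower} also applies to nonlinear computation. By the chain rule, an arithmetic circuit with $m$ binary operations gives a linear circuit with $m$ gates for its Jacobian, at any point where the circuit is defined. The gradient of a function computed with $m$ operations can be computed with $\bigO(m)$ operations \cite{BS}. So a polynomial in $n$ variables needs $\Omega(n\log n)$ operations as soon as its Hessian $H$ at a single point has $\bRig(H,\delta n)\ge n^{1+\gamma}$.

\section{Main result}\label{sec:main}

We view a circuit as a linear system $Az=Bx$, $y=Cz+Dx$, so that
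\begin{equation}\label{eq:system}
M=D+CA^{-1}B,
\end{equation}
with $A\in\F^{m\times m}$ invertible. For a circuit $A$ is lower triangular. We assume only that $A$ has \emph{upper bandwidth} at most $w\ge0$, meaning that $A_{il}=0$ for $l>i+w$.

The construction adds the small term $\epsilon z_{i+r}$ to equation $i$, and then solves that equation for $z_{i+r}$ instead of $z_i$. Given the first $r$ variables, each round of substitution now determines $r-w$ further ones. The first $r$ variables account for the low-rank part, and the small number of rounds makes the remainder sparse.

Fix an integer $r$ with $w<r\le m$ and set
\begin{equation}\label{eq:h}
h=\left\lceil\frac{m-r}{r-w}\right\rceil,\qquad\text{so that}\qquad r+h(r-w)\ge m.
\end{equation}
Let $J\in\F^{m\times m}$ have $J_{i,i+r}=1$ for $1\le i\le m-r$ and zeros elsewhere. Then $P=JJ^T$ is the coordinate projection onto the first $m-r$ coordinates. Define
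\begin{equation}\label{eq:G}
G=\sum_{j=0}^{h-1}(-1)^j\epsilon^{-j-1}(J^TA)^jJ^T.
\end{equation}
Since $\det A\ne0$, the matrix $A+\epsilon J$ is invertible over $\F(\epsilon)$ and its inverse is regular at $\epsilon=0$.

The first lemma is an explicit form of Asplund's theorem \cite{Asplund} on the inverse of a matrix whose outermost superdiagonal has no zeros. We create such a superdiagonal by a perturbation and place it well away from the other entries, which is what will make $G$ sparse.

\begin{lemma}[Low-rank part]\label{lem:rank}
The matrix $G$ satisfies
\begin{equation}\label{eq:rec}
\epsilon G=J^T(I-AG),
\end{equation}
and $(A+\epsilon J)^{-1}-G$ has rank at most $r$.
\end{lemma}
\begin{proof}
If $h=0$ then $r=m$ and $J=G=0$, and both claims hold. Let $h\ge1$. The entry $(i,l)$ of $J^T$ vanishes unless $i-l=r$, and that of $A$ vanishes unless $i-l\ge-w$. So the entry $(i,l)$ of $(J^TA)^hJ^T$ vanishes unless $i-l\ge r+h(r-w)$. By \eqref{eq:h} this matrix is zero. Substituting \eqref{eq:G} gives a telescoping sum,
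\begin{equation*}
\epsilon G+J^TAG=J^T+(-1)^{h-1}\epsilon^{-h}(J^TA)^hJ^T=J^T,
\end{equation*}
which is \eqref{eq:rec}. Multiplying \eqref{eq:rec} on the left by $J$ and adding $AG$ gives
\begin{equation*}
(A+\epsilon J)G=AG+P(I-AG)=I-(I-P)(I-AG).
\end{equation*}
Therefore
\begin{equation*}
(A+\epsilon J)^{-1}-G=(A+\epsilon J)^{-1}(I-P)(I-AG),
\end{equation*}
and $I-P$ has rank $r$.
\end{proof}

\begin{lemma}[Sparse part]\label{lem:sparse}
If each row of the block matrix $(A\ \ B)$ has at most $d$ nonzero entries, then each row of $GB$ has at most $d^h$ nonzero entries.
\end{lemma}
\begin{proof}
Let $Z=GB$, with rows $Z_1,\dots,Z_m$. By \eqref{eq:rec} we have $\epsilon Z=J^T(B-AZ)$. Thus $Z_1=\dots=Z_r=0$ and
\begin{equation}\label{eq:rows}
\epsilon Z_{i+r}=\sum_l B_{il}\,e_l^T-\sum_{l\le i+w}A_{il}\,Z_l,\qquad 1\le i\le m-r,
\end{equation}
where $e_l$ is the $l$th coordinate vector.

We show by induction on $q\ge0$ that each row with index at most $r+q(r-w)$ has at most $d^q$ nonzero entries. For $q=0$ these rows vanish. Let $q\ge1$ and consider a row $Z_{i+r}$ with $1\le i\le q(r-w)$. Each $Z_l$ on the right of \eqref{eq:rows} has
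\begin{equation*}
l\le i+w\le r+(q-1)(r-w),
\end{equation*}
and so has at most $d^{q-1}$ nonzero entries. The same bound holds for each $e_l^T$. At most $d$ of the coefficients in the two sums are nonzero, so $Z_{i+r}$ has at most $d^q$ nonzero entries. By \eqref{eq:h}, the case $q=h$ covers all rows.
\end{proof}

The two lemmas combine into a statement that also allows feedback.

\begin{theorem}\label{thm:system}
Let $M\in\F^{p\times n}$ be as in \eqref{eq:system}, with $A$ of upper bandwidth at most $w$. Suppose each row of $(A\ \ B)$ has at most $d$ nonzero entries and each row of $(C\ \ D)$ has at most one. For $w<r\le m$ and $h$ as in \eqref{eq:h}, the conclusions of Theorem \ref{thm:main} hold with $d^h$ in place of $3^h$.
\end{theorem}
\begin{proof}
Put
\begin{equation*}
M(\epsilon)=D+C(A+\epsilon J)^{-1}B,\qquad S(\epsilon)=D+CGB,\qquad L(\epsilon)=M(\epsilon)-S(\epsilon).
\end{equation*}
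The matrix $M(\epsilon)$ is regular at $0$ and $M(0)=M$. By Lemma \ref{lem:rank}, $L(\epsilon)=C\big((A+\epsilon J)^{-1}-G\big)B$ has rank at most $r$. Each row of $S(\epsilon)$ is a multiple of a coordinate vector or of a row of $GB$, so it has at most $d^h$ nonzero entries by Lemma \ref{lem:sparse}. By \eqref{eq:G} the pole of $S(\epsilon)$ at $0$ has order at most $h$, and hence so does that of $L(\epsilon)$.

Substituting any scalar $\epsilon\ne0$ with $\det(A+\epsilon J)\ne0$ gives $M(\epsilon)\in\LS(r,d^hp)$. This excludes only finitely many scalars. Over $\mathbb R$ or $\mathbb C$ we let $\epsilon\to0$. Over an algebraically closed field, let $f$ be a polynomial vanishing on $\LS(r,d^hp)$. The rational function $f(M(\epsilon))$ has infinitely many zeros and is therefore zero, so $f(M)=0$. In both cases $M\in\cLS(r,d^hp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
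We may assume $r\le m$, since $h=0$ for all $r\ge m$. Write the definition of each gate as one equation of $Az=Bx$, in the order of computation. Then $A$ is lower triangular with unit diagonal. Each equation involves one gate and at most two operands, so $d=3$. Each output is a multiple of a single value, so each row of $(C\ \ D)$ has at most one nonzero entry. Apply Theorem \ref{thm:system} with $w=0$, for which \eqref{eq:h} gives $h=\lceil m/r\rceil-1$.
\end{proof}

\begin{remark}[Systems with feedback]
If $A$ is block lower triangular with diagonal blocks of order at most $b\le m/2$, Theorem \ref{thm:system} applies with $w=b$ and $r=2b$, and gives $h\le m/b$. Repeated copies of one system, as in Section \ref{sec:example}, are the case of equal diagonal blocks and no other blocks.
\end{remark}

\subsection{Kronecker products}\label{sec:kron}

A limit can be made exact by taking constant terms in $\epsilon$, at a cost in rank given by the order of the pole. This is the matrix version of Bini's argument for border rank \cite{Bini}.

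\begin{lemma}\label{lem:const}
Let $X$ be a matrix over the Laurent series field $\F((\epsilon))$, of rank at most $R$ and with a pole of order at most $H$. Then its constant term has rank at most $(H+1)R$.
\end{lemma}
\begin{proof}
The matrix $\epsilon^HX$ has entries in the principal ideal domain $\F[[\epsilon]]$. Its Smith normal form gives $\epsilon^HX=UV$ over this ring, where $U$ has at most $R$ columns. Write $U=\sum_aU_a\epsilon^a$ and $V=\sum_aV_a\epsilon^a$. The constant term of $X$ is $\sum_{a=0}^HU_aV_{H-a}$.
\end{proof}

For one matrix this gives rank $(h+1)r\ge m$, which is no saving. In a Kronecker product the savings in rank multiply, while the orders of the poles only add. We exploit this with the binomial expansion used in \cite{Alman,Kivva}.

\begin{lemma}\label{lem:kron}
Let $M_1,\dots,M_k\in\F^{n\times n}$ have circuits with at most $m$ gates, where $m\ge1$. Let $1\le j\le k$, $r\ge1$ and $h=\lceil m/r\rceil-1$. Then $M_1\otimes\dots\otimes M_k=L+S$ over $\F$, where
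\begin{equation*}
\rank(L)\le(kh+1)\binom kj r^jn^{k-j}
\end{equation*}
and each row of $S$ has at most $2^k3^{kh}n^{j-1}$ nonzero entries.
\end{lemma}
\begin{proof}
Pad each circuit to $m$ gates and take $M_i(\epsilon)=L_i+S_i$ from Theorem \ref{thm:main}. For $T\subseteq\{1,\dots,k\}$ let $Q_T$ be the Kronecker product with $L_i$ in the positions $i\in T$ and $S_i$ elsewhere. Then
\begin{equation*}
M_1(\epsilon)\otimes\dots\otimes M_k(\epsilon)=X+Y,\qquad X=\sum_{|T|\ge j}Q_T,\qquad Y=\sum_{|T|<j}Q_T.
\end{equation*}
A row of $Q_T$ has at most $n^{|T|}3^{kh}$ nonzero entries, so a row of $Y$ has at most $2^k3^{kh}n^{j-1}$.

Group the terms of $X$ by the set $T_0$ of the $j$ smallest elements of $T$. Each group sums to one Kronecker product. Its $i$th factor is $L_i$ for $i\in T_0$, is $S_i$ for the other $i<\max T_0$, and is $M_i(\epsilon)$ for $i>\max T_0$. This product has rank at most $r^jn^{k-j}$, so $\rank(X)\le\binom kj r^jn^{k-j}$.

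Let $L$ and $S$ be the constant terms of the Laurent expansions of $X$ and $Y$ at $0$. Their sum is $M_1\otimes\dots\otimes M_k$, and the support of $S$ lies in that of $Y$. The pole of $X$ has order at most $kh$, so Lemma \ref{lem:const} gives the bound on $\rank(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Choose $\rho>0$ with $2k^2(kc\rho+\rho^2)\le\delta$. We may assume $n\ge\max(1/\rho,1/c)$. Apply Lemma \ref{lem:kron} with $j=2$, $m=\lfloor cn\rfloor$ and $r=\lceil\rho n\rceil\le2\rho n$. Then $h\le c/\rho$, and
\begin{equation*}
\rank(L)\le\left(\frac{kc}{\rho}+1\right)\frac{k^2}{2}(2\rho)^2N\le\delta N,\qquad
\|S\|_0\le2^k3^{kc/\rho}N^{1+1/k}.\qedhere
\end{equation*}
\end{proof}

With more factors the exact statement reaches the same circuit size as Theorem \ref{thm:main}. Suppose $n\to\infty$, $m=o(n\log n)$ and $k/\log\log n\to\infty$. For fixed $0<\gamma<1$ take $j=\lceil\gamma k\rceil$ and $r=\lfloor\gamma n/(2e)\rfloor$. Then $h=o(\log n)$, and $\binom kj\le(ek/j)^j$ gives $\binom kj(r/n)^j\le2^{-j}$. Lemma \ref{lem:kron} now gives rank $o(N)$ with $N^{1+\gamma+o(1)}$ changes.

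\subsection{The role of the closure}\label{sec:open}

We expect the limit in Theorem \ref{thm:main} to be necessary, but we have not proved this.

\begin{conjecture}\label{conj}
There are $c,\delta>0$ and complex $n\times n$ matrices $M_n$, for infinitely many $n$, with $\size(M_n)\le cn$ and $\Rig(M_n,\delta n)/n\to\infty$.
\end{conjecture}

If Conjecture \ref{conj} holds, then by Theorem \ref{thm:main} these matrices have superlinear rigidity at rank $\delta n$ but linear border rigidity at every linear rank. If it fails, then over $\mathbb C$ superlinear ordinary rigidity at a linear rank already forces superlinear size in every depth.

\section{Examples from triangular systems and fast transforms}

Let $T$ be an invertible triangular $n\times n$ matrix with $\bigO(n)$ nonzero entries. Substitution computes $T^{-1}x$ with $\bigO(n)$ gates, but may use depth of order $n$, so Valiant's theorem does not apply. Theorem \ref{thm:main} gives $\bRig(T^{-1},\delta n)=\bigO(n)$ for each $\delta>0$. The same holds for $T^{-1}T^{-T}$, which is the covariance matrix of a Gaussian model on a directed acyclic graph with $\bigO(n)$ edges. Without a constraint on its constituents, Robust PCA can fit every such matrix to arbitrary accuracy with rank $\delta n$ and $\bigO(n)$ outliers.

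For fast transforms we use a recent upper bound. The complex character table of a finite abelian group of order $n\ge2$ is a product of matrices with $\bigO(n\sqrt{\log n})$ nonzero entries in total, with an absolute constant. This is \cite[Theorem 14.2]{Ye} at depth $\lfloor\sqrt{\log_2 n}\rfloor$; the bound on the number of gates is credited there to Alman.

\begin{corollary}\label{cor:fourier}
There is an absolute constant $c$ such that, for $n\ge2$ and every integer $r\ge1$,
\begin{equation*}
\bRig(M,r)\le n\,2^{c(n/r)\sqrt{\log n}}
\end{equation*}
whenever $M$ is the complex character table of an abelian group of order $n$, or a real or complex Toeplitz matrix of order $n$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} it suffices to show $\size(M)=\bigO(n\sqrt{\log n})$. For character tables, use at most one gate per nonzero entry of the factors. A Toeplitz matrix is a submatrix of a circulant $F^{-1}\Delta F$ of order $2n$, where $F$ is the cyclic Fourier matrix and $\Delta$ is diagonal. The matrix $F^{-1}$ is a scalar multiple of a row permutation of $F$. In the real case each complex gate is simulated by at most six real gates.
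\end{proof}

At linear rank the bound is $n2^{\bigO(\sqrt{\log n})}$. Exact decompositions with $n^{1+\gamma}$ changes, for every fixed $\gamma>0$, are due to Alman and Williams \cite{AW} for the Walsh--Hadamard matrix and to Dvir and Liu \cite{DL} for Fourier and Toeplitz matrices. For the Walsh--Hadamard matrix a rigidity lower bound of the form $n2^{\Omega(\sqrt{\log n})}$ at small linear rank is derived in \cite[Section 5]{Tomar} from results of OpenAI, by an estimate stated for the Zariski closure. This indicates that the exponential dependence on $m/r$ in Theorem \ref{thm:main} cannot be improved in general. None of our proofs uses that lower bound.

\section{Conclusion}

The closure of the low-rank plus sparse matrices contains all matrices with small linear circuits. As a result Valiant's criterion, stated for border rigidity, holds in every depth, and superlinear border rigidity at linear rank characterises the superlinear lower bounds that survive limits and low-rank changes. Three questions remain open. The first is Conjecture \ref{conj}. The second is whether the inverse of every sparse matrix, with no condition on its bandwidth, has linear border rigidity at linear rank. The third is whether $\Omega(n\log n)$ in Corollary \ref{cor:lower} is best possible, that is, whether some matrix with $\bigO(n\log n)$ gates has $\bRig(M,\delta n)\ge n^{1+\gamma}$.

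\end{document}
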